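# A Sharp Stepsize Threshold for Variance Exploding Diffusion Models: Dimension Collapse of the PFODE Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance exploding (VE) diffusion models have a simple deterministic predictor: freeze the score in the probability flow ODE (PFODE) and divide the noise level by $e^u$ at each step. Its known total variation guarantees take $u$ small and stop at positive noise. We ask what it generates when $u$ is fixed, the score is exact, and there is neither a corrector nor early stopping. We first prove that for every $u$ the iterates converge to a point of the data support, assuming only bounded support and a polynomial lower bound on the mass of balls. For data on a closed $d'$-dimensional $C^{1,\alpha}$ manifold, the law of the limit has a sharp transition at
$$\alpha^\star(u)=\frac{\log\cosh u}{u}.$$
If $\alpha>\alpha^\star(u)$, the generated law and the data law are mutually absolutely continuous. If $\alpha<\alpha^\star(u)$, the smallest possible Hausdorff dimension of the generated law is exactly $\alpha d'$. On an explicit manifold, the dimension therefore jumps from $d'$ to $\alpha d'$ as the stepsize crosses a critical value. On an explicit $C^1$ manifold it is zero for every $u$. It remains zero for a family of slower schedules that spend order $\log^b(1/\delta)$ steps to reach noise level $\delta$, for every $b\in[1,2)$.

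## 1 Introduction

A diffusion model corrupts data with Gaussian noise and generates samples by undoing the corruption. In the VE model (Song et al., 2021b; Karras et al., 2022), the data law $q_0$ on $\mathbb R^d$ becomes
$$q_\sigma=q_0*\mathcal N(0,\sigma^2I)$$
at noise level $\sigma$. These laws are transported into one another by the PFODE
$$\frac{\mathrm dy}{\mathrm d(\sigma^2)}=-\frac12\nabla\log q_\sigma(y).$$

Yang, Jiang and Li (2025) discretize this equation by freezing the score on each interval. They argue that the absence of a drift term makes VE models suitable for large steps. Accordingly, they propose an exponential-decay predictor, which removes a fixed fraction of the noise in each step. They also ask why VE models do well on manifold data, and give a partial answer for the reverse SDE and linear subspaces.

Their guarantee for the exponential-decay predictor uses three safeguards. A Langevin corrector follows each step, sampling stops at a noise level $\delta>0$, and the fraction of noise removed per step tends to zero with $\delta$. For data with a smooth positive density on a linear subspace, the normal coordinates of the predictor simply shrink to zero, whatever the stepsize, and do not affect the tangential ones. On a curved manifold the two sets of coordinates interact. This leads to the following question:

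*How large a step can the exponential-decay predictor take on its own and still generate the whole data manifold?*

We run the predictor with the exact score down to zero noise and study the law $p_\infty$ of its limit. No estimation error is present, and the starting noise level plays no role in our results.

### 1.1 Our Contributions

Table 1 summarizes the results. The parameter $u$ is the decrease of $\log\sigma$ in one step, and $K$ is the number of steps needed to reach $\delta$.

| Data | Stepsize | Conclusion | Reference |
|---|---|---|---|
| Bounded support | $u\to0$, with corrector | TV-close to $q_\delta$ | Yang et al. (2025) |
| Bounded support | $u\to0$ | TV-close to $q_\delta$ | Li et al. (2024) |
| Assumption 1 | Every $u$ | Converges to the support | Theorem 1 |
| $C^{1,\alpha}$ manifold | $\alpha^\star(u)<\alpha$ | $p_\infty$ is equivalent to $q_0$ | Theorem 2 |
| $C^{1,\alpha}$ manifold | $\alpha^\star(u)>\alpha$ | Worst-case dimension $\alpha d'$ | Theorem 3 |
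| $C^1$ manifold | Schedule (2), $K\asymp\log^b(1/\delta)$, $1\le b<2$ | Worst-case dimension $0$ | Theorem 4 |

Table 1: Results for the frozen-score PFODE predictor. The first two rows allow score error and give rates at positive noise. The other rows concern the exact score and the limit at zero noise.

**Bounded support data: every stepsize reaches the support.** We prove that the iterates converge almost surely and approach their limit along a straight line to leading order. The support may have corners, self-intersections or fractal structure.

**Manifold data: a sharp threshold.** For $C^{1,\alpha}$ data with $\alpha>\alpha^\star(u)$, the law $p_\infty$ has a density with respect to $q_0$ that is bounded away from zero. Since $\alpha^\star(u)<1$, this covers every stepsize on a $C^{1,1}$ manifold.

**Beyond the threshold: the dimension jumps.** For $\alpha<\alpha^\star(u)$, we prove that the dimension of $p_\infty$ is at least $\alpha d'$, and we give a manifold on which equality holds. There, almost every sample lies exactly on the manifold, yet the samples fill only a set of data probability zero.

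## 2 Related Work

**Guarantees at positive noise.** Chen et al. (2023) introduced the predictor-corrector analysis that Yang et al. (2025) adapt to VE models. Li et al. (2024) prove total variation bounds for a deterministic sampler without a corrector. After rescaling, their update is the one studied here (Appendix B). Liang et al. (2025) show that suitably chosen coefficients adapt to low-dimensional data. For stochastic samplers, Jain and Zhang (2025) and Chen et al. (2026) improve the dependence on the accuracy. Brosse and Dalalyan (2026) bound the local Wasserstein error of the DDIM step for arbitrary data. Bounds at positive noise or in Wasserstein distance do not determine the null sets of the limit at a fixed $u$.

**Behavior near the data support.** Pidstrigach (2022) gives conditions under which the continuous-time reverse SDE generates a law equivalent to the data. Wan et al. (2025) prove convergence of continuous-time flow trajectories under positive reach and a mass condition like our Assumption 1. Alieva et al. (2026) study support recovery on closed $C^\infty$ submanifolds, in continuous time and with geometric time steps. Their work is the closest to Theorem 1, which requires neither smoothness nor positive reach. To our knowledge, the threshold and the dimension formula are new.

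**Earlier ideas used here.** Permenter and Yuan (2024) view denoising as approximate projection onto the support, and Lemma 2 is a version of that view. Following the density of a deterministic sampler through its Jacobian is the method of Li et al. (2024). Our example is guided by the inviscid Burgers equation, where integrated Brownian motion touches its convex envelope on a set of dimension $1/2$ (She et al., 1992; Sinai, 1992). We use a deterministic Weierstrass-type curve and prove the required bound directly.

## 3 The PFODE Predictor of VE Models

Section 3.1 defines the predictor and its stepsizes. Section 3.2 introduces the quantity that determines the threshold.

### 3.1 The Predictor and Its Stepsizes

**The denoiser.** Let $\pi_{\sigma,y}(\mathrm dx)\propto e^{-|y-x|^2/2\sigma^2}q_0(\mathrm dx)$ be the posterior of the clean point, and let $D_\sigma(y)$ be its mean. Differentiating under the integral gives
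$$D_\sigma(y)=y+\sigma^2\nabla\log q_\sigma(y),\qquad \nabla D_\sigma(y)=\sigma^{-2}\operatorname{Cov}(\pi_{\sigma,y}).$$

**The predictor.** Fix any $\sigma_0>0$, let $\sigma_{k+1}=e^{-u_k}\sigma_k$, and draw $Y_0\sim\mathcal N(0,\sigma_0^2I)$. The frozen-score predictor is
$$Y_{k+1}=Y_k+\frac{\sigma_k^2-\sigma_{k+1}^2}{2}\nabla\log q_{\sigma_k}(Y_k)=(1-\beta_k)Y_k+\beta_kD_k, \tag{1}$$
where $D_k=D_{\sigma_k}(Y_k)$ and $\beta_k=(1-e^{-2u_k})/2$. This is Eq. (5) of Yang et al. (2025) with $\eta=0$ and the exact score.

**The stepsizes.** Throughout the paper,
$$u_k=u\,(k+1)^{-\kappa},\qquad u>0,\quad 0\le\kappa<\tfrac12. \tag{2}$$
The case $\kappa=0$ is the exponential-decay stepsize. In general, reaching noise level $\delta$ takes $K\asymp\log^{1/(1-\kappa)}(1/\delta)$ steps.

### 3.2 The Lag of the Predictor

If $q_0$ is a point mass, one step multiplies the distance to it by $1-\beta_k=e^{-u_k}\cosh u_k$. The noise level is multiplied by the smaller number $e^{-u_k}$. We define
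$$\rho_k=\sigma_0\prod_{j<k}(1-\beta_j),\qquad \Lambda_k=\frac{\rho_k}{\sigma_k}=\prod_{j<k}\cosh u_j,$$
and call $\Lambda_k$ the *lag*. Under (2), $\log\Lambda_k\asymp k^{1-2\kappa}$. For the exponential-decay stepsize,
$$\Lambda_k=(\sigma_0/\sigma_k)^{\alpha^\star(u)}. \tag{3}$$
Since $\log\cosh$ is strictly convex, $\alpha^\star$ increases strictly from $0$ to $1$. Also $\alpha^\star(u)\sim u/2$ as $u\to0$. Multiplying the noise level by $0.9$, $0.5$ or $0.1$ per step gives $\alpha^\star\approx0.053$, $0.322$ or $0.703$.

**Notations.** Balls $B(x,s)$ are closed, and $\mathcal H^s$ is Hausdorff measure. A law *has dimension $s$* if it is concentrated on a Borel set of Hausdorff dimension $s$ and vanishes on every Borel set of smaller dimension.

Let $\chi_k=\exp((k+1)^{1/2-\kappa})$. We write $x_k=\widehat O(w_k)$ if $|x_k|\le\chi_k^Aw_k$ for all $k$, where $A<\infty$ may depend on $Y_0$. This notation absorbs powers of $k$. The factor $\chi_k^A$ is both $\Lambda_k^{o(1)}$ and $\sigma_k^{-o(1)}$.

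## 4 Guarantee for Bounded Support Data

We first show that the limit exists. Besides bounded support, we only exclude extremely thin parts of the data law.

**Assumption 1.** *The support $\mathcal M$ of $q_0$ is compact, and there are $c_0,m>0$ such that $q_0(B(x,s))\ge c_0s^m$ for all $x\in\mathcal M$ and $s\in(0,1]$.*

**Theorem 1.** *Under Assumption 1, almost surely there are $Y_\infty\in\mathcal M$ and $v\in\mathbb R^d$ such that*
$$D_k=Y_\infty+\widehat O(\sigma_k),\qquad Y_k=Y_\infty+\rho_kv+\widehat O(\sigma_k), \tag{4}$$
*and*
$$\sup\big\{\langle v,z-Y_\infty\rangle:\ z\in\mathcal M\cap B(Y_\infty,\sigma_k)\big\}=\widehat O(\sigma_k/\Lambda_k). \tag{5}$$

We denote the law of $Y_\infty$ by $p_\infty$. For the exponential-decay stepsize, (5) says that
$$\langle v,z-Y_\infty\rangle\le|z-Y_\infty|^{1+\alpha^\star(u)-o(1)}\qquad\text{as }z\to Y_\infty\text{ in }\mathcal M.$$
Thus, if $v\ne0$, the predictor can only land where the support has a one-sided contact of this order. We call (5) the *contact condition*.

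**Remark 1.** *The event $v\neq0$ always has positive probability. Indeed, inequality (9) below shows that it occurs when $Y_0$ is far enough from $\mathcal M$. For the uniform law on $[0,1]$, the contact condition then forces $Y_\infty\in\{0,1\}$, so $p_\infty$ has an atom. This is why the next section considers manifolds without boundary.*

## 5 Guarantee for Manifold Data

Section 5.1 treats manifolds that are smooth enough for the stepsize, and Section 5.2 treats the others. Section 5.3 describes the proofs.

### 5.1 Above the Threshold

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(s)/s$ is nonincreasing.

**Assumption 2.** *$\mathcal M$ is a compact $C^1$ submanifold of $\mathbb R^d$ without boundary, of dimension $1\le d'<d$, and $q_0=f\,\mathcal H^{d'}|_{\mathcal M}$ with $f>0$. The orthogonal projections $P_x$ onto the tangent spaces satisfy*
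$$\|P_x-P_z\|+|f(x)-f(z)|\le C\omega(|x-z|)\qquad(x,z\in\mathcal M)$$
*for a modulus $\omega$.*

When $\omega(s)=s^\alpha$ with $\alpha\in(0,1]$, we speak of *$C^{1,\alpha}$ data*. Assumption 2 implies Assumption 1 with $m=d'$.

**Theorem 2.** *Suppose that Assumption 2 holds and $\sum_k\Lambda_k\omega(\sigma_k)<\infty$. Then $p_\infty\ll q_0$, and $\mathrm dp_\infty/\mathrm dq_0\ge c$ for some $c>0$. In particular, $\mathrm{KL}(q_0\|p_\infty)<\infty$. For the exponential-decay stepsize, this applies to all $C^{1,\alpha}$ data with $\alpha>\alpha^\star(u)$.*

### 5.2 Below the Threshold

Identify $\mathbb R^2$ with $\mathbb C$. For $\alpha\in[0,1)$, let $\Gamma_\alpha$ be the closed curve
$$\gamma_\alpha(t)=\sum_{j\ge1}\frac{e^{\mathrm i\,j!\,t}}{j^8\,(j!)^{1+\alpha}},\qquad t\in[0,2\pi]. \tag{6}$$
It is a small perturbation of the unit circle. Let $q^{(\alpha)}$ be the uniform law on the torus $\Gamma_\alpha^{d'}\subset\mathbb R^{2d'}$. This is $C^{1,\alpha}$ data for $\alpha>0$, and the torus is $C^1$ for $\alpha=0$ (Lemma 10).

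**Theorem 3.** *Use the exponential-decay stepsize, and let $0<\alpha<\alpha^\star(u)$.*

1. *For all $C^{1,\alpha}$ data, $p_\infty$ vanishes on every Borel set of Hausdorff dimension less than $\alpha d'$.*
2. *For $q_0=q^{(\alpha)}$, the law $p_\infty$ has dimension exactly $\alpha d'$. In particular, $\mathrm{TV}(p_\infty,q_0)=1$.*

For $\alpha\in(0,1)$, let $u_c(\alpha)$ be the positive solution of $\cosh u=e^{\alpha u}$. Combining Theorems 2 and 3 gives a discontinuous transition for a single data law.

**Corollary 1.** *Let $q_0=q^{(\alpha)}$ with $\alpha\in(0,1)$, and use the exponential-decay stepsize. Then $p_\infty$ has dimension $d'$ for $u<u_c(\alpha)$, and dimension $\alpha d'$ for $u>u_c(\alpha)$.*

The critical number of steps to reach $\delta$ is therefore $\log(\sigma_0/\delta)/u_c(\alpha)$, where $u_c(\alpha)\sim2\alpha$ as $\alpha\to0$. For $C^1$ data, no stepsize in the family (2) is small enough.

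**Theorem 4.** *For $q_0=q^{(0)}$, the law $p_\infty$ has dimension zero for every $u>0$ and every $\kappa\in[0,1/2)$.*

Stopping early and returning the denoised point does not prevent the collapse.

**Corollary 2.** *In the setting of Theorem 3(2), or of Theorem 4 with $\alpha=0$, there are deterministic sets $U_K$ such that*
$$\mathbb P(D_K\in U_K)\to1,\qquad q_0(U_K)\le\sigma_K^{(1-\alpha)d'-o(1)}.$$
*Each $U_K$ is a union of at most $\sigma_K^{-\alpha d'-o(1)}$ balls of radius $\sigma_K$.*

**Remark 2.** *These results do not contradict Yang et al. (2025) or Li et al. (2024), who shrink the stepsize together with $\delta$. They also depend on the coefficient in (1). The DDIM step (Song et al., 2021a) uses $1-e^{-u_k}$ in place of $\beta_k$ and has lag $1$, so our lower bounds do not apply to it. The two coefficients differ only at order $u_k^2$.*

### 5.3 Technical Challenge

**Proof Sketch.** The following heuristic locates the threshold. Because of the lag, the iterate sits at distance about $\sigma^{1-\alpha^\star}$ from the manifold. Over a window of width $\sigma$, the manifold has bumps of height $\sigma^{1+\alpha}$. They change the log posterior weight by about
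$$\sigma^{1-\alpha^\star}\sigma^{1+\alpha}/\sigma^2=\sigma^{\alpha-\alpha^\star}.$$
For $\alpha>\alpha^\star$, the posterior is nearly Gaussian on a tangent plane. For $\alpha<\alpha^\star$, it concentrates on the crests of the bumps at every scale. Making this rigorous requires two further ideas.

**Competing crests.** Without positive reach, the posterior can split between distant crests arbitrarily close to $\mathcal M$. We show that its variance $V_k$ satisfies
$$V_{k+1}+|D_{k+1}-D_k|^2\le V_k+C(k+1)^2\sigma_k^2.$$
A large variance must therefore have been large for many earlier steps. Each such step expands volume strongly, which is possible only on a small set of initial points. This gives (4) without any geometric information about $\mathcal M$.

**The exact dimension.** For the lower bound, $Y_k/\rho_k$ has a bounded density, and normal spaces turn by at most $O(s^\alpha)$ over distance $s$. For the upper bound, we test the contact condition at the periods of the series (6). This cancels all finer oscillations and forces $j!\,t$ to be within $O(j^{\alpha-1})$ of one phase modulo $\pi$, for every $j$.

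## 6 Conclusion

Under Assumption 1, the exponential-decay PFODE predictor reaches the data support for every stepsize. Whether it covers a data manifold depends on the smoothness of that manifold, with the sharp threshold $\alpha^\star(u)=\log\cosh(u)/u$. Below the threshold, the worst-case dimension of the samples is $\alpha d'$.

Our results assume the exact score. Theorem 2 gives equivalence of measures and no rate in total variation. We do not decide the critical case $\alpha=\alpha^\star(u)$, and our extremal example uses ambient dimension $2d'$.

# Appendix

## A Notation

Along a trajectory of (1), we use the following quantities.

- $\pi_k=\pi_{\sigma_k,Y_k}$ is the posterior, and $\Sigma_k=\nabla D_{\sigma_k}(Y_k)$ is positive semidefinite.
- $V_k=\sigma_k^2\operatorname{tr}\Sigma_k=\int|x-D_k|^2\,\pi_k(\mathrm dx)$.
- $\ell_k=\operatorname{dist}(Y_k,\mathcal M)$, and $x_k\in\mathcal M$ is a nearest point to $Y_k$.
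- $W_k=Y_k-D_k$ and $\Delta_k=D_{k+1}-D_k$.
- $b_k=\beta_k/(1-\beta_k)\in(0,1)$ and $J_n=\prod_{k<n}\det(I+b_k\Sigma_k)\ge1$.

The Lebesgue measure of $S$ is $|S|$. Constants $c,C$ may depend on $q_0,d,\sigma_0,u,\kappa$. Constants $C_*$ may also depend on $Y_0$. Every trajectory is bounded, since it stays in the convex hull of $\mathcal M\cup\{Y_0\}$.

## B The Predictors of Previous Work

**Yang et al. (2025).** Their Eq. (5) with $\eta=0$ integrates $g(t)^2/2$ against a frozen score, where $g^2=\mathrm d\sigma_t^2/\mathrm dt$. This gives (1). Their stepsize $h_k=rt_k$ corresponds to $u=-\log(1-r)$ when $\sigma_t=t$, and to $u=-\frac12\log(1-r)$ when $\sigma_t^2=t$.

**Li et al. (2024).** Their update is $Z_{t-1}=a_t^{-1/2}\big(Z_t+\frac{1-a_t}{2}s_t(Z_t)\big)$. Put $\bar a_t=\prod_{j\le t}a_j$, $y_t=Z_t/\sqrt{\bar a_t}$ and $\sigma_t^2=1/\bar a_t-1$. The exact score is $s_t(Z_t)=\bar a_t^{-1/2}\nabla\log q_{\sigma_t}(y_t)$, and $\sigma_t^2-\sigma_{t-1}^2=(1-a_t)/\bar a_t$. Hence $y_t$ follows the update (1).

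## C The Proof for Bounded Support Data

Assumption 1 holds throughout this section. We begin with the change of volume.

**Lemma 1.** *The map $Y_0\mapsto Y_n$ is a diffeomorphism of $\mathbb R^d$ with Jacobian determinant $(\rho_n/\sigma_0)^dJ_n$. For every Borel set $S$,*
$$\mathbb E\big[J_n\mathbf 1\{Y_n\in S\}\big]\le\rho_n^{-d}|S|. \tag{7}$$

*Proof.* Step $k$ is the gradient of a smooth function with Hessian $(1-\beta_k)(I+b_k\nabla D_{\sigma_k})\succeq I/2$. It is therefore a diffeomorphism, and the determinants multiply. The density of $Y_0$ is at most $\sigma_0^{-d}$, so a change of variables gives (7). ∎

The next lemma says that the posterior almost minimizes the squared distance to $Y_k$.

**Lemma 2.** *There is a constant $C$ such that every trajectory satisfies*
$$|W_k|^2+V_k\le\ell_k^2+e_k,\qquad e_k:=\sigma_k^2\big(2\ell_k+C(k+1)\big), \tag{8}$$
*and*
$$\frac{\ell_k}{\rho_k}\le\frac{\ell_n}{\rho_n}+\frac{C(k+1)^{3/2}}{\Lambda_k}\qquad(k\le n). \tag{9}$$

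*Proof.* Let $s=\min\{1,\sigma_k^2\}$. On $B(x_k,s)$ we have $|Y_k-x|^2\le\ell_k^2+(2\ell_k+1)\sigma_k^2$. Hence
$$N:=\int e^{-|Y_k-x|^2/2\sigma_k^2}q_0(\mathrm dx)\ge c_0s^m\exp\Big(-\frac{\ell_k^2}{2\sigma_k^2}-\ell_k-\frac12\Big).$$
By Jensen's inequality,
$$|W_k|^2+V_k=\int|Y_k-x|^2\,\mathrm d\pi_k\le2\sigma_k^2\log\int e^{|Y_k-x|^2/2\sigma_k^2}\,\mathrm d\pi_k=-2\sigma_k^2\log N.$$
Since $\log(1/s)\le C(k+1)$, this proves (8).

As $\ell_k^2+2\ell_k\sigma_k^2\le(\ell_k+\sigma_k^2)^2$, (8) gives $|W_k|\le\ell_k+C\sigma_k\sqrt{k+1}$. Therefore
$$\ell_{k+1}\ge\ell_k-\beta_k|W_k|\ge(1-\beta_k)\ell_k-C\beta_k\sigma_k\sqrt{k+1}.$$
Dividing by $\rho_{k+1}$ yields $\ell_k/\rho_k\le\ell_{k+1}/\rho_{k+1}+C\sqrt{k+1}/\Lambda_k$. Summing with Lemma 8 proves (9). ∎

Since the trajectory is bounded, $e_k\le C_*(k+1)\sigma_k^2$. We now compare two consecutive posteriors.

**Lemma 3.** *Let $Q_k=|\Delta_k|^2+V_{k+1}-V_k$. Then*
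$$Q_k\le C_*(k+1)^2\sigma_k^2,\qquad|\langle W_k,\Delta_k\rangle|\le|Q_k|+e_k+e_{k+1}.$$

*Proof.* Every probability measure $\pi$ on $\mathcal M$ satisfies $\ell_k^2\le\int|Y_k-x|^2\,\mathrm d\pi$. Taking $\pi=\pi_{k+1}$ in this bound and using (8) gives
$$|W_k|^2+V_k\le|W_k-\Delta_k|^2+V_{k+1}+e_k.$$
Now use (8) at step $k+1$ with $\pi=\pi_k$. Since $Y_{k+1}-D_k=(1-\beta_k)W_k$,
$$|(1-\beta_k)W_k-\Delta_k|^2+V_{k+1}\le|(1-\beta_k)W_k|^2+V_k+e_{k+1}.$$
Expanding the squares, these two inequalities become
$$2\langle W_k,\Delta_k\rangle\le Q_k+e_k,\qquad Q_k\le2(1-\beta_k)\langle W_k,\Delta_k\rangle+e_{k+1}.$$
They imply the second claim, because $1-\beta_k\ge1/2$. Substituting the first into the second gives $\beta_kQ_k\le e_k+e_{k+1}$. The first claim follows from $\beta_k\ge c/(k+1)$. ∎

**Proof of Theorem 1.**

*Step 1: the posterior variance.* Let $S$ be a ball containing $\mathcal M$. If $Y_0\in S$, then $Y_n\in S$ for all $n$. By (7) and Markov's inequality,
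$$\mathbb P\big(Y_0\in S,\ J_n>n^2\rho_n^{-d}\big)\le|S|/n^2.$$
Apply the Borel–Cantelli lemma and let $S$ increase to $\mathbb R^d$. Since $\rho_n\ge\sigma_n$, almost surely $\log J_n\le Cn^{1-\kappa}$ for all large $n$.

We have $\det(I+b_k\Sigma_k)\ge1+b_k\operatorname{tr}\Sigma_k\ge1$. So among the $\lceil\sqrt n\,\rceil$ indices preceding $n$, there is a $k$ with
$$\log(1+b_k\operatorname{tr}\Sigma_k)\le Cn^{1/2-\kappa}.$$
For this $k$, we have $V_k\le\chi_n^C\sigma_k^2$, and (2) gives $\sigma_k\le\chi_n^C\sigma_n$. Summing Lemma 3 from $k$ to $n-1$ gives $V_n\le V_k+C_*n^3\sigma_k^2$. Thus $V_n=\widehat O(\sigma_n^2)$.

*Step 2: convergence.* Lemma 3 now gives
$$\Delta_k=\widehat O(\sigma_k),\qquad Q_k=\widehat O(\sigma_k^2),\qquad\langle W_k,\Delta_k\rangle=\widehat O(\sigma_k^2). \tag{10}$$
By Lemma 8, $D_k$ converges to a point $Y_\infty$, and $D_k-Y_\infty=\widehat O(\sigma_k)$. This point lies in $\mathcal M$, since $\operatorname{dist}(D_k,\mathcal M)^2\le V_k\to0$. By (1),
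$$\frac{Y_{k+1}-Y_\infty}{\rho_{k+1}}-\frac{Y_k-Y_\infty}{\rho_k}=b_k\frac{D_k-Y_\infty}{\rho_k}=\widehat O(1/\Lambda_k).$$
By Lemma 8 again, $(Y_k-Y_\infty)/\rho_k=v+\widehat O(1/\Lambda_k)$ for some $v$. This proves (4).

*Step 3: contact.* By (4), $W_k=\rho_kv+\widehat O(\sigma_k)$. With (10), this gives $\langle v,\Delta_k\rangle=\widehat O(\sigma_k/\Lambda_k)$. Summing over the tail,
$$\langle v,D_k-Y_\infty\rangle=\widehat O(\sigma_k/\Lambda_k). \tag{11}$$
For $z\in\mathcal M$, (8) gives $|W_k|^2\le|Y_k-z|^2+e_k$, that is,
$$2\langle W_k,z-D_k\rangle\le|z-D_k|^2+e_k.$$
Uniformly over $z\in\mathcal M\cap B(Y_\infty,\sigma_k)$, we have $z-D_k=\widehat O(\sigma_k)$. Hence $\rho_k\langle v,z-D_k\rangle\le\widehat O(\sigma_k^2)$. Dividing by $\rho_k$ and adding (11) bounds the supremum in (5) from above. It is nonnegative because $z=Y_\infty$ is allowed. ∎

## D The Proof Above the Threshold

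We first compute the Jacobian of a trajectory that stays close to the manifold.

**Lemma 4.** *Suppose that Assumption 2 holds, and let $(\varepsilon_k)$ be a summable positive sequence. If $(1+\ell_k/\sigma_k)\,\omega(\sigma_k)\le\varepsilon_k$ for all $k<n$, then*
$$C^{-1}\rho_n^{-d'}\le J_n\le C\rho_n^{-d'}.$$
*The constant may depend on $(\varepsilon_k)$, but not on $n$ or the trajectory.*

*Proof.* Choose $k_0$ such that $\varepsilon_k\le\bar\varepsilon$ for $k\ge k_0$, with $\bar\varepsilon$ from Lemma 9. For $k_0\le k<n$, that lemma gives $\|\Sigma_k-P_{x_k}\|\le C\varepsilon_k$. The function $\Sigma\mapsto\log\det(I+b_k\Sigma)$ is Lipschitz on positive semidefinite matrices, uniformly in $k$. Also $\det(I+b_kP_{x_k})=(1-\beta_k)^{-d'}$. Thus
$$\log\det(I+b_k\Sigma_k)=-d'\log(1-\beta_k)+O(\varepsilon_k).$$
The terms with $k<k_0$ are bounded, since $\|\Sigma_k\|\le\operatorname{diam}(\mathcal M)^2/\sigma_k^2$. Summing over $k<n$ proves the lemma. ∎

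**Proof of Theorem 2.** If $\ell_k\le A\rho_k$, then
$$(1+\ell_k/\sigma_k)\,\omega(\sigma_k)\le(1+A)\Lambda_k\omega(\sigma_k), \tag{12}$$
and the right side is summable by hypothesis.

*Absolute continuity.* Let $E_A$ be the event that $|Y_k-Y_\infty|\le A\rho_k$ for all $k$. By (4), $\mathbb P(E_A)\to1$ as $A\to\infty$. On $E_A$, (12) and Lemma 4 give $J_n\ge c_A\rho_n^{-d'}$. Applying (7) to $S=B(z,(A+1)\rho_n)$ gives
$$\mathbb P\big(E_A,\ Y_\infty\in B(z,\rho_n)\big)\le C_A\rho_n^{d'}\qquad\text{for all }z,n.$$
Since $\rho_{n+1}\ge\rho_n/2$ and $\rho_n\to0$, a bound of the same form holds at every small radius. The law of $Y_\infty$ restricted to $E_A$ therefore vanishes on $\mathcal H^{d'}$-null sets. Letting $A\to\infty$ gives $p_\infty\ll q_0$.

*The lower bound on the density.* Fix $z\in\mathcal M$ and a large $n$. By Lemma 1, each $y\in B(z,\rho_n)$ equals $Y_n$ for exactly one trajectory, and this trajectory has $\ell_n\le\rho_n$.

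We first follow it backward. By (9), $\ell_k\le C\rho_k$ for all $k\le n$. In particular $|Y_0|\le C$. By (12) and Lemma 4, $J_n\le C\rho_n^{-d'}$. So the density of $Y_n$ at $y$ is at least $c\rho_n^{d'-d}$, and
$$\mathbb P\big(Y_n\in B(z,\rho_n)\big)\ge c\rho_n^{d'}. \tag{13}$$

We next follow it forward, and claim that $\ell_k\le2\rho_k$ for all $k\ge n$. If this holds at step $k$ and $n$ is large, then (12) and Lemma 9 give $|D_k-x_k|\le\sigma_k$. Hence
$$\ell_{k+1}\le|Y_{k+1}-x_k|\le(1-\beta_k)\ell_k+\beta_k\sigma_k,$$
so $\ell_{k+1}/\rho_{k+1}\le\ell_k/\rho_k+1/\Lambda_k$. The claim follows by induction once $\sum_{k\ge n}1/\Lambda_k\le1$.

It follows that $|Y_{k+1}-Y_k|=\beta_k|W_k|\le3\beta_k\rho_k=3(\rho_k-\rho_{k+1})$ for $k\ge n$. Thus $Y_\infty\in B(z,4\rho_n)$. By (13),
$$p_\infty(B(z,4\rho_n))\ge c\rho_n^{d'}\ge c'\,q_0(B(z,4\rho_n))$$
for all $z\in\mathcal M$ and all large $n$. The Lebesgue–Besicovitch differentiation theorem gives $\mathrm dp_\infty/\mathrm dq_0\ge c'$.

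Finally, for $\kappa=0$ and $\omega(s)=s^\alpha$, (3) shows that $\Lambda_k\omega(\sigma_k)\asymp\sigma_k^{\alpha-\alpha^\star(u)}$. This is summable when $\alpha>\alpha^\star(u)$. ∎

## E The Proof Below the Threshold

### E.1 The Lower Bound on the Dimension

**Proof of Theorem 3(1).** The vector $v$ is normal to $\mathcal M$ at $Y_\infty$. Indeed, for a unit tangent vector $e$ there are points $z_k=Y_\infty+\frac12\sigma_k(e+o(1))$ in $\mathcal M$. Then (5) gives $\langle v,e\rangle\le0$, and the same holds for $-e$.

Let $E_A$ be the event that $|v|\le A$ and $|Y_k-Y_\infty-\rho_kv|\le\chi_k^A\sigma_k$ for all $k$. Then $\mathbb P(E_A)\to1$. Suppose that $E_A$ holds and $Y_\infty\in B(z,\sigma_k)$, where $z\in\mathcal M$. We have
$$|P_zv|=|(P_z-P_{Y_\infty})v|\le CA\sigma_k^\alpha.$$
Also $\sigma_k\le C\rho_k\sigma_k^\alpha$, by (3) and $\alpha<\alpha^\star(u)$. Therefore
$$|P_z(Y_k-z)|\le C_A\chi_k^A\rho_k\sigma_k^\alpha,\qquad|Y_k-z|\le C_A\rho_k.$$
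These conditions confine $Y_k$ to a set of volume at most $C_A\rho_k^d(\chi_k^A\sigma_k^\alpha)^{d'}$. By (7) and $J_k\ge1$,
$$\mathbb P\big(E_A,\ Y_\infty\in B(z,\sigma_k)\big)\le\sigma_k^{\alpha d'-o(1)}$$
uniformly in $z$. The radii $\sigma_k$ form a geometric sequence. Hence, for each $s<\alpha d'$, the law of $Y_\infty$ restricted to $E_A$ gives mass at most $C_{A,s}t^s$ to every set of small diameter $t$. It therefore vanishes on $\mathcal H^s$-null sets. Let $A\to\infty$. ∎

### E.2 The Upper Bound on the Dimension

The contact condition is informative only when $v\neq0$. On our manifolds this holds almost surely.

**Lemma 5.** *If Assumption 2 holds and $\sum_k(k+1)^{3/2}\omega(\sigma_k)<\infty$, then $v\ne0$ almost surely.*

*Proof.* If $v=0$, then $\ell_n/\rho_n\to0$ by (4). Letting $n\to\infty$ in (9) gives $\ell_k\le C(k+1)^{3/2}\sigma_k$ for all $k$. By Lemma 4, $J_n\ge c\rho_n^{-d'}$ with a deterministic $c$.

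For small $t$, the $t$-neighborhood of $\mathcal M$ has volume at most $Ct^{d-d'}$. Apply (7) to this neighborhood with $t=C(n+1)^{3/2}\sigma_n$. We get
$$\mathbb P(v=0)\le C\big((n+1)^{3/2}/\Lambda_n\big)^{d-d'}\longrightarrow0.\qquad∎$$

Write $n_j=j!$ and $a_j=j^{-8}n_j^{-\alpha}$, so that $\gamma_\alpha(t)=\sum_ja_jn_j^{-1}e^{\mathrm in_jt}$. For $A\in\mathbb N$, define the compact set
$$F_A=\big\{t\in[0,2\pi]:\ \text{for some }\theta\in[0,2\pi],\ |\sin(n_jt-\theta)|\le Aj^{\alpha-1}\text{ for all }j\ge1\big\}.$$

**Lemma 6.** *Let $q_0$ be uniform on $\Gamma_\alpha$. Suppose that $\alpha=0$, or that $\kappa=0$ and $\alpha<\alpha^\star(u)$. Then almost surely $Y_\infty\in\gamma_\alpha(F_A)$ for some $A$.*

*Proof.* By Lemmas 5 and 10, we may write $Y_\infty=\gamma_\alpha(t)$ and $v=|v|e^{\mathrm i\theta}\ne0$.

For large $j$, put $s=2\pi/n_{j+1}$, and let $k$ be the largest index with $\sigma_k\ge2s$. Then $\sigma_k\le2e^us$. Since $|\gamma_\alpha'|\le2$, (5) gives
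$$\langle v,\gamma_\alpha(t\pm s)-\gamma_\alpha(t)\rangle\le Cs\,\chi_k^{C_*}/\Lambda_k\le Cs\,a_j/j. \tag{14}$$
We check the last inequality for large $j$ in the two cases.

- If $\kappa=0$ and $\alpha<\alpha^\star(u)$, then $\chi_k^{C_*}/\Lambda_k=n_j^{-\alpha^\star(u)+o(1)}$, while $a_j/j=n_j^{-\alpha+o(1)}$.
- If $\alpha=0$, then $uk\ge\log(\sigma_0/\sigma_k)\ge\log n_{j+1}-C$, so $k\ge j$. Hence $\chi_k^{C_*}/\Lambda_k\le\exp(-cj^{1-2\kappa})\le j^{-9}$.

Let $S_j$ be the sum of the first $j$ terms of (6). All later terms have period $s$, so
$$\gamma_\alpha(t\pm s)-\gamma_\alpha(t)=S_j(t\pm s)-S_j(t).$$
Since $\alpha<1$, we have $a_{j-1}n_{j-1}/(a_jn_j)\to0$, and thus $|S_j''|\le\sum_{l\le j}a_ln_l\le Ca_jn_j$. Taylor's formula and both signs in (14) give
$$|\langle v,S_j'(t)\rangle|\le Ca_j/j+C|v|\,s\,a_jn_j\le C_*a_j/j.$$
Now use this for $j$ and $j-1$. Since $S_j'-S_{j-1}'=\mathrm ia_je^{\mathrm in_jt}$ and $a_{j-1}\le2^8j^\alpha a_j$, we obtain
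$$|\sin(n_jt-\theta)|\le C_*j^{\alpha-1}$$
for all large $j$. Enlarging the constant covers the remaining $j$. ∎

**Lemma 7.** *The set $F_A$ has upper box dimension at most $\alpha$.*

*Proof.* Fix $N$ and round $\theta$ to the nearest multiple of $2\pi/N$. For $j\le N$, the conditions defining $F_A$ still hold with $A'=A+\pi$ in place of $A$.

Fix one of the rounded values. Since $|\sin x|\ge\frac2\pi\operatorname{dist}(x,\pi\mathbb Z)$, the $j$-th condition puts $t$ in an interval of length $\pi A'j^{\alpha-1}/n_j$, centered on a lattice of spacing $\pi/n_j$. Such an interval meets at most
$$A'(j+1)j^{\alpha-1}+A'+1\le C_Aj^\alpha$$
intervals of level $j+1$.

Counting all rounded values, $F_A$ is covered by $NC_A^Nn_N^\alpha$ intervals of length at most $C_A/n_N$. Since $NC_A^N=n_N^{o(1)}$ and $n_{N+1}=n_N^{1+o(1)}$, the claim follows. ∎

**Proof of Theorem 3(2) and Theorem 4.** The law $q^{(\alpha)}$ is a product of $d'$ planar laws. So are its posteriors and the law of $Y_0$. The predictor therefore runs independently in the $d'$ planes.

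By Lemma 6, $p_\infty$ is concentrated on the increasing union of the compact sets
$$G_A=\gamma_\alpha(F_A)^{d'}.$$
The map $\gamma_\alpha$ is Lipschitz, and upper box dimension is subadditive under products. By Lemma 7, each $G_A$ has upper box dimension at most $\alpha d'$. Their union thus has Hausdorff dimension at most $\alpha d'<d'$, and in particular it is $q_0$-null.

For $\alpha=0$ this proves Theorem 4. For $\alpha>0$, the matching lower bound is Theorem 3(1). ∎

**Proof of Corollary 2.** Fix $A$ and $\epsilon\in(0,1)$. For large $K$, the $\sigma_K^{1-\epsilon}$-neighborhood of $G_A$ is covered by $\sigma_K^{-\alpha d'-(d+1)\epsilon}$ balls of radius $\sigma_K$. By (4), it contains $D_K$ with probability at least $p_\infty(G_A)-o(1)$.

Let $A\to\infty$ and $\epsilon\to0$ slowly enough with $K$, and take $U_K$ to be the union of these balls. Each ball has $q_0$-mass at most $C\sigma_K^{d'}$, which gives the bound on $q_0(U_K)$. ∎

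## F Auxiliary Lemmas

### F.1 A Lemma for the Stepsizes

**Lemma 8.** *Let $w_k$ be one of $\sigma_k$, $1/\Lambda_k$ and $\sigma_k/\Lambda_k$. For all $A,B\ge0$,*
$$\sum_{j\ge k}(j+1)^B\chi_j^Aw_j\le C_{A,B}\,(k+1)^{B+1}\chi_k^Aw_k.$$

*Proof.* In each case, $\log(w_j/w_{j+1})\ge\log\cosh u_j\ge c(j+1)^{-2\kappa}$. The increments of $\log\big((j+1)^{B+2}\chi_j^A\big)$ are $O(j^{-1}+j^{-1/2-\kappa})$, which is $o(j^{-2\kappa})$ because $\kappa<1/2$. So $(j+1)^{B+2}\chi_j^Aw_j$ is eventually decreasing. The claim follows from $\sum_{j\ge k}(j+1)^{-2}\le2/(k+1)$. ∎

### F.2 Lemmas for the Manifolds

**Lemma 9.** *Under Assumption 2, there are $\bar\varepsilon,C>0$ with the following property. Let $x\in\mathcal M$ be a nearest point to $y$, and suppose that $\varepsilon:=(1+|y-x|/\sigma)\,\omega(\sigma)\le\bar\varepsilon$. Then*
$$|D_\sigma(y)-x|\le C\varepsilon\sigma,\qquad\|\nabla D_\sigma(y)-P_x\|\le C\varepsilon.$$

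*Proof.* A modulus satisfies $\omega(ts)\le(1+t)\omega(s)$. We take $\bar\varepsilon<\omega(1)$, so that $\sigma<1$ and $\sigma\le C\omega(\sigma)$.

Let $T$ be the tangent space at $x$. By compactness, there is $s_0>0$, independent of $x$, such that the points of $\mathcal M$ at distance less than $s_0$ from $x$ lie on a graph
$$\{x+\zeta+g(\zeta):\ \zeta\in T,\ |\zeta|<s_0\}\subset\mathcal M.$$
Here $g$ takes values in $T^\perp$, $g(0)=0$, and $\|\nabla g(\zeta)\|\le\min\{1,C\omega(|\zeta|)\}$. Consequently,
$$|(I-P_x)(z-x)|\le C|z-x|\,\omega(|z-x|)\qquad(z\in\mathcal M). \tag{15}$$
For $|z-x|\ge s_0$, this only requires enlarging $C$.

Let $\mu$ be the image of $q_0/(f(x)\sigma^{d'})$ under $z\mapsto\xi=(z-x)/\sigma$. Then $\mu(B(0,t))\le Ct^{d'}$ for all $t$. The posterior of $\xi$ is proportional to $e^{-|\xi|^2/2+h(\xi)}\mu(\mathrm d\xi)$, where $h(\xi)=\langle y-x,\xi\rangle/\sigma$.

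Since $y-x\perp T$, (15) gives $|h(\xi)|\le C\varepsilon(1+|\xi|^2)$ on the support of $\mu$. For small $\bar\varepsilon$, it follows that $|e^h-1|\le C\varepsilon(1+|\xi|^2)e^{|\xi|^2/4}$. So for every monomial $\psi$ of degree at most two,
$$\int\psi\,e^{-|\xi|^2/2+h}\,\mathrm d\mu=\int\psi\,e^{-|\xi|^2/2}\,\mathrm d\mu+O(\varepsilon).$$

On the graph, write $\xi=\zeta+g(\sigma\zeta)/\sigma$ with $|\zeta|<s_0/\sigma$. Then
$$|\xi-\zeta|\le C\omega(\sigma)(1+|\zeta|^2),\qquad\mathrm d\mu=\big(1+O(\omega(\sigma)(1+|\zeta|))\big)\,\mathrm d\zeta.$$
All points of the segment from $\zeta$ to $\xi$ have norm between $|\zeta|$ and $2|\zeta|$. By the mean value theorem, replacing $(\xi,\mathrm d\mu)$ by $(\zeta,\mathrm d\zeta)$ changes the integral by $O(\omega(\sigma))$. The regions $|\xi|\ge s_0/\sigma$ and $|\zeta|\ge s_0/\sigma$ contribute $O(\sigma)$. Hence
$$\int\psi\,e^{-|\xi|^2/2+h}\,\mathrm d\mu=\int_T\psi(\zeta)\,e^{-|\zeta|^2/2}\,\mathrm d\zeta+O(\varepsilon).$$
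Dividing by the case $\psi=1$ shows that $\xi$ has posterior mean $O(\varepsilon)$ and posterior covariance $P_x+O(\varepsilon)$. ∎

**Lemma 10.** *The law $q^{(\alpha)}$ satisfies Assumption 2 with $\omega(s)=s^\alpha$ if $0<\alpha<1$, and with $\omega(s)=\log^{-6}(e^6+1/s)$ if $\alpha=0$. In both cases, $\sum_k(k+1)^{3/2}\omega(\sigma_k)<\infty$.*

*Proof.* Both functions are moduli, since $0\le\mathrm d\log\omega/\mathrm d\log s\le1$.

We have $a_1=1$ and $\sum_{j\ge2}a_j<1/2$, so $1/2\le|\gamma_\alpha'|\le2$. From $|e^{\mathrm int}-e^{\mathrm int'}|\le n|e^{\mathrm it}-e^{\mathrm it'}|$ we get
$$|\gamma_\alpha(t)-\gamma_\alpha(t')|\ge\tfrac12|e^{\mathrm it}-e^{\mathrm it'}|.$$
Thus $\gamma_\alpha$ is a bi-Lipschitz $C^1$ embedding of the circle.

Every modulus satisfies $\min\{1,ns\}\le\omega(s)/\omega(1/n)$. Therefore
$$|\gamma_\alpha'(t+s)-\gamma_\alpha'(t)|\le2\sum_ja_j\min\{1,n_js\}\le2\omega(s)\sum_j\frac{a_j}{\omega(1/n_j)}.$$
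The last series equals $\sum_jj^{-8}$ when $\alpha>0$. Its terms are $O(j^{-2}\log^6j)$ when $\alpha=0$. So the tangent projections of $\Gamma_\alpha$, and hence those of $\Gamma_\alpha^{d'}$, have modulus $C\omega$. The density is constant.

Finally, $\log(\sigma_0/\sigma_k)\ge c\sqrt k$ by (2). In both cases this gives $\omega(\sigma_k)=O(k^{-3})$, which proves the last claim. ∎
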